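# A NEWTON–RAPHSON PROCEDURE FOR THE MOVING ROOT OF A COERCIVE LIPSCHITZ REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $M:R^k\to R^k$ be an unknown Lipschitz function which vanishes only at $0$ and is coercive, that is, $\|M(x)\|\to\infty$ as $\|x\|\to\infty$. At time $n$ we may take three observations of $M(x-\theta_n)$ at points of our choice, with conditionally centred errors of bounded conditional variance. We construct estimates $X_n$ such that $X_n-\theta_n\to0$ almost surely, in every dimension, whenever $\|\theta_{n+1}-\theta_n\|=O((\log n)^{-10})$. No sign condition, descent condition or differentiability is assumed, and the root may escape to infinity. Sorour's Newton–Raphson version of the dynamic Robbins–Monro procedure requires a smooth $M$, a descent condition and a summable drift.

Our procedure also covers all the nonlinear trends admitted by Sorour, when the drift is summable or is $O(n^{-\alpha})$ with $\alpha>1-1/k$. For $k\ge2$ coercivity cannot be omitted from the logarithmic result. The exponent $10$ is not claimed to be the best, but it cannot be replaced by $1$.

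## 1. INTRODUCTION

We study the estimation of the root $\theta_n$ of $M_n(x)=M(x-\theta_n)$ when $\theta_{n+1}=g_n(\theta_n)+v_n$. The trend $g_n$ is known, while the function $M$ and the drift $v_n$ are not. Dupač [5] adapted the Robbins–Monro method [12] to linear trends. Nonlinear trends were treated by Uosaki [16] in one dimension and by Sorour [14] in several. These results rest on a form of the sign condition $\langle x,M(x)\rangle>0$ for $x\neq0$.

Following Ruppert [13], Sorour [15] removed the sign condition by means of the recursion

$$X_{n+1}=g_n(X_n)-an^{-1}F_n^TY_n, \tag{1.1}$$

where $Y_n$ and $F_n$ estimate the regression function and its Jacobian from $2k+1$ observations. He assumes that $M$ is twice differentiable with a unique root, that its Jacobian $D$ is bounded and is nonsingular at the root, and that $\|M\|^2$ has a bounded Hessian. He also assumes the descent condition

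$$\inf\{\|D^T(x)M(x)\|:\ c<\|M(x)\|\le c^{-1}\}>0\quad\text{for all }c>0 \tag{1.2}$$

and, among his conditions on the trend,

$$\|M(g_n(x)-g_n(y))\|^2\le\gamma_n\|M(x-y)\|^2,\qquad \sum(\gamma_n-1)^+<\infty. \tag{1.3}$$

His theorem states that $X_n-\theta_n\to0$ if $\sum\|v_n\|<\infty$.

Later work admits nonsummable drift and gives finite-time error bounds, under other restrictions. Belitser and Serra [2] require the mean correction to point towards the target. Cutler, Drusvyatskiy and Harchaoui [3] treat strongly convex objectives, and Khodadadian [6] treats affine contractions. Nguyen, Gaucher and Vernade [9] allow general Lipschitz functions, but on a bounded set of design points. We know of no earlier theorem that follows a root escaping at nearly linear speed when neither a sign condition nor a descent condition is available.

Such a theorem is proved here for coercive Lipschitz $M$. When the trend is a translation, or is close to one in the sense of Corollary 4.2, the drift may be of order $(\log n)^{-10}$. The root can then be at distance $n(\log n)^{-10}$ from its predicted position. For $k\ge2$ this region is too large to be searched with $O(n)$ observations. Moreover, $\|M\|$ may grow arbitrarily slowly and may have infinitely many local minima. A recursion other than (1.1) is needed: with $M(x)=x$, no trend and no noise, (1.1) can follow only paths with $\theta_n=o(\log n)$.

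The main step is to keep an auxiliary point, the *anchor*, at a bounded distance from the root. We average a function of $\|M\|$ over a normal distribution centred at the anchor, and distinguish three cases.

- If the average has an appreciable gradient, we descend.
- If it has little curvature in some direction, we widen the distribution in that direction.
- Otherwise it has a well, and Newton steps follow this well as it drifts. The well need not be near the root, since it moves together with the root.

The total increase of the average over all time turns out to be finite. By coercivity the anchor then stays at a bounded distance from the root, and a small search around it finds the root.

Several ingredients are known. Newton steps based on Gaussian estimates of a smoothed gradient and Hessian are used for convex problems by Lattimore and György [7]. The relation between covariance and smoothed Hessian appears in Opper and Archambeau [10]. Adaptive anisotropic smoothing appears in Reifenstein, Leleu and Yamamoto [11], and tracking with an adaptive Gaussian search distribution in Arnold and Beyer [1]. Medians of means go back to Nemirovsky and Yudin [8]. The new element is the bound on the total increase, in Steps 4 and 5 of the proof. The result is asymptotic, and no rate of convergence is claimed.

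## 2. NOTATIONS AND ASSUMPTIONS

**2.1 :** Vectors carry the Euclidean norm. For a matrix $A$, the transpose is $A^T$ and $\|A\|^2$ is the sum of the squared entries. The median of $j$ numbers is the $\lceil j/2\rceil$-th smallest of them.

**2.2 :** The function $M:R^k\to R^k$ satisfies $M(0)=0$ and

i) $\|M(x)-M(y)\|\le L\|x-y\|$ for all $x,y$;

ii) $\inf\{\|M(x)\|:\|x\|\ge c\}>0$ for every $c>0$.

For a continuous coercive $M$, condition ii) says only that the root is unique.

**2.3 :** The roots satisfy $\theta_{n+1}=g_n(\theta_n)+v_n$, with known nonrandom maps $g_n$. Put $G_{s,t}=g_{t-1}\circ\dots\circ g_s$, where $G_{s,s}$ is the identity. We assume that

$$\|G_{s,t}(x)-G_{s,t}(y)\|\le\Lambda\|x-y\|\quad\text{for all }s\le t\text{ and all }x,y, \tag{2.1}$$

$$\Delta_n:=\sum_{n\le t\le n+(\log_2n)^3}\|v_t\|\longrightarrow0\quad\text{a.s.} \tag{2.2}$$

The vector $\theta_t-G_{s,t}(\theta_s)$ is the sum of $G_{i+1,t}(\theta_{i+1})-G_{i+1,t}(g_i(\theta_i))$ over $s\le i<t$. Hence (2.1) gives

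$$\|G_{s,t}(x)-\theta_t\|\le\Lambda\Big(\|x-\theta_s\|+\sum_{i=s}^{t-1}\|v_i\|\Big). \tag{2.3}$$

**2.4 :** Put $p_n=G_{1,n}(0)$ and $\psi_n=\theta_n-p_n$. At least one of the following holds.

(a) $M$ is coercive, and $\|\psi_{n+1}-\psi_n\|=O((\log n)^{-10})$ a.s.

(b) $\|\psi_n\|=O(n^\beta)$ a.s. for some $\beta<1/k$.

The implied constants may be random. If every $g_n$ is a translation, then $\psi_{n+1}-\psi_n=v_n$, and (a) implies (2.1) and (2.2).

**2.5 :** Three observations are made in succession at each time $n$. An observation at $x$ has the form $Y=M(x-\theta_n)+\xi$, where

$$E(\xi\mid\text{past})=0,\qquad E(\|\xi\|^2\mid\text{past})\le\sigma^2.$$

The past comprises $\theta_1,\dots,\theta_n$, all earlier observations, and all auxiliary random vectors drawn so far. Each auxiliary vector is independent of the past at the moment when it is drawn. The drift may depend on the past in any way.

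This is the error condition (3.3), (3.6) of [15], taken to hold at every design point. The constants $L,\Lambda,\sigma,\beta$ are unknown, and so is which of (a) and (b) holds.

## 3. THE PROCEDURE

Two recursions run side by side. The anchor uses one observation at each time, and the search uses two. Each works in its own sequence of consecutive *rounds*. A round that starts at time $n$ belongs to *stage* $j=\max(3,\lfloor\log_2n\rfloor)$, and $n'$ denotes the start of the next round. Ties are broken by fixed measurable rules.

**3.1 : The anchor.** Let $h(y)=\log\log(e+\|y\|^2)$. In stage $j$ put

$$\ell=j^{1/20},\quad \tau=\frac1{j\ell},\quad \omega=\frac\tau\ell,\quad \varepsilon=\omega^2,\quad \kappa=\ell\varepsilon=\tau\omega,\quad \lambda=8^{-j}, \tag{3.1}$$

and let $N_1=\lceil\ell/\varepsilon\rceil$ and $N_2=\lceil\ell/\varepsilon^2\rceil$.

The state consists of a vector $m$ and a $k\times k$ matrix $A$, initially $(0,I)$. The anchor is either *free* or *locked*, and it is made free at the start of each stage. A round has three parts.

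*Safeguard.* If $\lambda(\|m\|^2+\|A\|^2)>(\log j)^2$, reset $(m,A)$ to $(0,I)$ and make the anchor free.

*Estimation.* Draw a standard normal vector $Z$. Observe at $p_t+m+AZ$ for $N_1$ consecutive times $t$, and let $W$ be the value of $h$ at the mean of these observations. Do this $jN_2$ times, in $j$ consecutive groups of $N_2$ draws. In each group compute the means of $WZ$ and of $W(ZZ^T-I)$. Let $b_0$ and $H_0$ be the entrywise medians of these group means, and put

$$b=b_0+2\lambda A^Tm,\qquad H=H_0+2\lambda A^TA. \tag{3.2}$$

*Update.* Exactly one of the following steps is made.

i) *Descent.* If the anchor is free and $\|b\|>\kappa$, replace $m$ by $m-2\varepsilon Ab/\|b\|$.

ii) *Widening.* If the anchor is free, $\|b\|\le\kappa$, and $H$ has a unit eigenvector $a$ with eigenvalue less than $\tau$, replace $A$ by $A(I+\omega aa^T)^{1/2}$.

iii) *Newton step.* In all other cases do the following. If the anchor is free, lock it and store $H_*=H$. Then replace $m$ by

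$$m-AH_*^{-1}b. \tag{3.3}$$

We write $m_t$ for the value of $m$ used at time $t$.

**3.2 : The search.** Let $X_1$ be arbitrary. In stage $j$ put $r=\lceil\log j\rceil$, and let $\Gamma$ be the set of points of $[-r,r]^k$ whose coordinates are multiples of $1/r$.

At the start $n$ of a round, draw $U$ uniformly from the ball about $0$ of radius $(2^jj^{-3})^{1/k}$. The three *centres* are

$$X_n,\qquad p_n+m_n,\qquad p_n+U.$$

The *candidates* are the $3|\Gamma|$ sums of a centre and a point of $\Gamma$.

Each candidate $x$ is given, in turn, $j$ groups of $j$ consecutive times. At each such time $t$ take two observations $Y,Y'$ at $G_{n,t}(x)$. The *score* of $x$ is the median of the $j$ group means of $\langle Y,Y'\rangle$. If $\hat x$ has the least score, define

$$X_t=G_{n,t}(X_n)\quad(n<t<n'),\qquad X_{n'}=G_{n,n'}(\hat x). \tag{3.4}$$

A search round lasts $3(2r^2+1)^kj^2$ steps, which is at most $j^3$ for large $j$.

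## 4. THE MAIN RESULT

**Theorem 4.1. :** Under assumptions 2.2–2.5, the procedure 3.1–3.2 satisfies $X_n-\theta_n\to0$ almost surely.

**Proof :** The letter $C$ denotes constants depending only on $k,L,\sigma$. A statement about *late* rounds holds almost surely from some stage on. Steps 2–5 concern the anchor, and assume 2.4(a).

*Step 1. Medians.* We shall call certain groups *bad*, in such a way that for large $j$ a group is bad with conditional probability at most $1/64$, given the past at its start. The other groups are *good*. The probability that at least half of $j$ successive groups are bad is then at most $2^j64^{-j/2}=4^{-j}$.

Only $O(2^j)$ medians are computed in stage $j$. By the Borel–Cantelli lemma, more than half of the groups are good for every median in every late round.

*Step 2. The smoothed function.* The function $h$ is nonnegative and has bounded first and second derivatives. Hence $\varphi=h\circ M$ is nonnegative and Lipschitz. By coercivity it tends to infinity with $\|x\|$. Let $\nu$ be the standard normal density on $R^k$, and define

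$$Q_j(z,A)=\int\varphi(z+Aw)\,\nu(w)\,dw+\lambda(\|z\|^2+\|A\|^2). \tag{4.1}$$

We call $Q_j(m-\psi_n,A)$ the *level* of the state $(m,A)$ at time $n$.

Call an anchor round *regular* if $\|\psi_n\|\le2^j$ at its start $n$. Since $\psi_n=o(n)$, all late rounds are regular. Consider a regular round with $j$ large. Let $(m,A)$ be the state after the safeguard, and put $z=m-\psi_n$. Then

$$\lambda(\|z\|^2+\|A\|^2)\le3(\log j)^2,\qquad \|z\|\le4^j,\qquad\|A\|\le4^j. \tag{4.2}$$

Thus $\|M(z+Aw)\|\le L4^j(1+\|w\|)$, which gives

$$0\le\varphi(z+Aw)\le C\log j+2\|w\|. \tag{4.3}$$

The *local function* of the round is

$$f(u)=Q_j(z+Au,A)=\int\varphi(z+Aw)\,\nu(w-u)\,dw+\lambda(\|z+Au\|^2+\|A\|^2).$$

Differentiating the density, we obtain

$$\begin{aligned}\nabla f(0)&=\int\varphi(z+Aw)\,w\,\nu(w)\,dw+2\lambda A^Tz,\\ \nabla^2f(0)&=\int\varphi(z+Aw)(ww^T-I)\,\nu(w)\,dw+2\lambda A^TA.\end{aligned} \tag{4.4}$$

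By (4.2) and (4.3), the derivatives of $f$ of orders $1,2,3$ are bounded in norm on $\|u\|\le1$ by

$$B=C(\log j)^2=o(\ell).$$

Let $a$ be a unit vector. The normal density with mean zero and covariance $I+saa^T$ has $s$-derivative $\frac12(\langle a,w\rangle^2-1)\nu(w)$ at $s=0$. For $0\le s\le1$ its second $s$-derivative is bounded in absolute value by $C(1+\|w\|^4)e^{-\|w\|^2/4}$. Also $\|A(I+saa^T)^{1/2}\|^2=\|A\|^2+s\|Aa\|^2$. After enlarging the constant in $B$, Taylor's formula yields

$$Q_j\big(z,A(I+\omega aa^T)^{1/2}\big)\le f(0)+\tfrac12\omega\,a^T\nabla^2f(0)a+B\omega^2. \tag{4.5}$$

*Step 3. Accuracy of the estimates.* Put $d=\max_{n\le t\le n'}\|\psi_t-\psi_n\|$. We claim that in every late round

$$d\le\varepsilon,\qquad\|b-\nabla f(0)\|\le\varepsilon,\qquad\|H-\nabla^2f(0)\|\le\varepsilon. \tag{4.6}$$

We have $\varepsilon=j^{-2.2}$, and the round lasts $jN_1N_2=O(j^{7.7})$ steps. By 2.4(a), $d=O(j^{-2.3})=o(\varepsilon)$.

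Consider a draw $Z$ in a regular round. Let $\bar\xi$ be the mean of the $N_1$ errors that belong to it, and put $W^\circ=h(M(z+AZ)+\bar\xi)$. Since $h$ and $M$ are Lipschitz,

$$|W-W^\circ|\le Cd. \tag{4.7}$$

Given the past up to and including $Z$, the vector $\bar\xi$ has mean zero and second moment at most $\sigma^2/N_1$. The Hessian of $h$ is bounded, so the conditional mean of $W^\circ$ is within $C/N_1\le C\varepsilon/\ell$ of $\varphi(z+AZ)$. Its conditional second moment is at most $2\varphi(z+AZ)^2+C$.

Let $\pi(w)$ be an entry of $w$ or of $ww^T-I$, and put $J_\pi=\int\varphi(z+Aw)\pi(w)\nu(w)\,dw$. Given the past before $Z$ is drawn, $W^\circ\pi(Z)$ has mean within $C\varepsilon/\ell$ of $J_\pi$. By (4.3) its second moment is at most $C(\log j)^2$.

Call a group bad for $\pi$ if its round is regular and one of the following occurs:

- the group mean of $W^\circ\pi(Z)$ differs from $J_\pi$ by more than $\varepsilon/(4k)$;
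- the group mean of $|\pi(Z)|$ exceeds $256$.

For large $j$, Chebyshev's inequality for a sum of martingale differences bounds the conditional probability of the first event by

$$\frac{C(\log j)^2}{N_2\varepsilon^2}\le\frac{C(\log j)^2}{\ell}\le\frac1{128}.$$

Since $E|\pi(Z)|\le2$, Markov's inequality bounds that of the second by $1/128$. Thus Step 1 applies.

By (4.7), in a good group of a late round the mean of $W\pi(Z)$ is within $\varepsilon/(2k)$ of $J_\pi$. The same is therefore true of the median. Finally,

$$2\lambda\|A^T(m-z)\|\le2\sqrt\lambda\,(\log j)\,2^j=o(\varepsilon).$$

Comparing (3.2) with (4.4) proves (4.6).

*Step 4. The effect of an update.* Consider a late round. Let $(m',A')$ be the state after its update, and put $z'=m'-\psi_{n'}$.

Widening increases $AA^T$, so $AA^T-I$ is always nonnegative definite. Hence $\|A^{-1}x\|\le\|x\|$ for all $x$, and by (4.6)

$$z'=z+(m'-m)+Ay,\qquad\|y\|\le\varepsilon. \tag{4.8}$$

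*Descent.* Here $z'=z+Au$ with $u=-2\varepsilon b/\|b\|+y$. Thus $\|u\|\le3\varepsilon$ and $\langle b,u\rangle\le-\varepsilon\|b\|\le-\ell\varepsilon^2$. By Taylor's formula and (4.6),

$$Q_j(z',A')-Q_j(z,A)=f(u)-f(0)\le(-\ell+3+5B)\varepsilon^2\le0. \tag{4.9}$$

*Widening.* Put $V=\log\det(AA^T)\ge0$, and define $V'$ likewise from $A'$. Then $V'-V=\log(1+\omega)$. We have $\|z'-z\|\le\varepsilon$, the function $\varphi$ is Lipschitz, and $\lambda\|z\|\le1$. Hence $Q_j(z',A')\le Q_j(z,A')+C\varepsilon$. By (4.5) and (4.6), the level increases by at most

$$\tfrac12\omega(\tau+\varepsilon)+B\omega^2+C\varepsilon=\big(\tfrac12+o(1)\big)\tau\omega,$$

because $\omega^2=\varepsilon=\tau\omega/\ell$. Therefore

$$Q_j(z',A')-Q_j(z,A)\le\tau(V'-V). \tag{4.10}$$

*Newton steps.* We treat a whole locked period at once. It lasts from the round in which the anchor is locked until the end of the stage or the next reset. Let $z$, $A$ and $f$ belong to its first round. The matrix $A$ stays fixed during the period, all eigenvalues of $H_*$ are at least $\tau$, and

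$$\|H_*-\nabla^2f(0)\|\le\varepsilon,\qquad\|\nabla f(0)\|\le\kappa+\varepsilon.$$

At the start or end of any round of the period, write $m-\psi=z+Au$. We show by induction that $\|u\|\le2\omega$. Initially $u=0$.

Suppose that a round starts with $\|u\|\le2\omega$. Its local function is $f(u+\cdot)$, so its estimate $b$ satisfies $\|b-\nabla f(u)\|\le\varepsilon$. Also

$$\|\nabla f(u)-\nabla f(0)-\nabla^2f(0)u\|\le B\|u\|^2\le4B\varepsilon.$$

It follows that

$$\|H_*u-b\|\le\varepsilon\|u\|+4B\varepsilon+(\kappa+\varepsilon)+\varepsilon\le\tfrac32\kappa.$$

By (3.3) and (4.8), the next value is $u'=H_*^{-1}(H_*u-b)+y$. Hence

$$\|u'\|\le\frac{3\kappa}{2\tau}+\varepsilon=\tfrac32\omega+\omega^2\le2\omega,$$

which completes the induction. Consequently, however many rounds the period contains, the level at the end of each of them satisfies

$$f(u)\le f(0)+2B\omega\le f(0)+\tau. \tag{4.11}$$

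*Step 5. The anchor stays at a bounded distance from the root.* Take any sequence of consecutive late rounds which starts with a free anchor and has no reset, except possibly in its first round. We add up the increases of the level along it.

A change of stage lowers $\lambda$, so it does not raise the level. By (4.9), descent does not raise it either. There is at most one locked period in each stage. By (4.11), these periods contribute at most $\sum_jj^{-21/20}$ in all.

After a widening in stage $j$ we have $1+V'\le Cj$, by (4.2). Since $\tau=j^{-21/20}$,

$$\tau(V'-V)\le C\int_V^{V'}(1+s)^{-21/20}\,ds.$$

The intervals $(V,V')$ of different widenings are disjoint, because $V$ never decreases along the sequence. By (4.10), the widenings contribute at most $C\int_0^\infty(1+s)^{-21/20}ds$.

Thus there is a constant $C_0$, independent of the sequence, such that

$$\text{final level}\le\text{initial level}+C_0. \tag{4.12}$$

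Suppose that a reset occurs in a late stage $i$. By (4.3) and regularity, the level just after it is at most $C\log i$. If the next reset occurred in stage $j\ge i$, then just before it we would have

$$\lambda(\|m\|^2+\|A\|^2)\le2Q_j(m-\psi_n,A)+2\lambda\|\psi_n\|^2\le2C\log i+2C_0+1.$$

For large $i$ this is less than $(\log j)^2$, contrary to the rule for a reset. Hence there are only finitely many resets.

Now apply (4.12) from the start of a late stage after the last reset. The levels at the starts of rounds are bounded almost surely. By symmetry, $\|z+AZ\|\ge\|z\|$ with probability at least $1/2$, and so

$$Q_j(z,A)\ge\tfrac12\inf\{\varphi(x):\|x\|\ge\|z\|\}.$$

Since $\varphi$ tends to infinity, the vectors $z$ are bounded. Together with $d\le\varepsilon$, this gives

$$\sup_n\|p_n+m_n-\theta_n\|=\sup_n\|m_n-\psi_n\|<\infty\quad\text{a.s.} \tag{4.13}$$

*Step 6. A search near the root succeeds.* This step does not use 2.4. We need the inequality of Dubins and Savage [4]: if $\zeta_t$ are martingale differences with conditional variances $s_t^2$, and $c_1,c_2>0$, then

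$$P\Big(\sum_{t\le T}\zeta_t\ge c_1\sum_{t\le T}s_t^2+c_2\ \text{ for some }T\Big)\le\frac1{1+c_1c_2}.$$

Consider one group of a candidate $x$, and put $\mu_t=M(G_{n,t}(x)-\theta_t)$. By 2.5, the variables

$$\zeta_t=\langle Y,Y'\rangle-\|\mu_t\|^2=\langle\mu_t,\xi\rangle+\langle\mu_t+\xi,\xi'\rangle$$

are martingale differences with $s_t^2\le C_1(\|\mu_t\|^2+1)$, where $C_1=(1+\sigma^2)^2$.

Let $S$ and $\bar S$ be the group means of $\langle Y,Y'\rangle$ and of $\|\mu_t\|^2$. Put $\eta=j^{-1/3}$, and call the group good if

$$|S-\bar S|\le\eta(\bar S+2). \tag{4.14}$$

Apply the inequality to $\pm\zeta_t$ with $c_1=\eta/C_1$ and $c_2=\eta j$. The group is bad with conditional probability at most $2C_1j^{-1/3}$, so Step 1 applies.

Call a search round *well placed* if one of its centres is within distance $r$ of $\theta_n$. In such a round some candidate is within $\sqrt k/r$ of $\theta_n$. If the round is also late, then by (2.3) all groups of this candidate have

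$$\bar S\le\rho_n:=L^2\Lambda^2(\sqrt k/r+\Delta_n)^2,$$

and $\rho_n\to0$. By (4.14) its score, and hence the score of $\hat x$, is at most $(1+\eta)\rho_n+2\eta$.

At least half of the groups of $\hat x$ have $S$ no larger than its score, and more than half are good. Some group has both properties, and for it

$$(1-\eta)\bar S\le(1+\eta)\rho_n+4\eta.$$

Therefore $\|M(G_{n,t}(\hat x)-\theta_t)\|=o(1)$ at some time $t$ of the round. By 2.2(ii), $\|G_{n,t}(\hat x)-\theta_t\|=o(1)$ at that time. Applying (2.3) from $t$ to $n'$, we obtain

$$\|X_{n'}-\theta_{n'}\|\longrightarrow0\quad\text{along the well placed rounds.} \tag{4.15}$$

*Step 7. Conclusion.* Almost surely there are infinitely many well placed rounds. Under 2.4(a) this follows from (4.13), since $r\to\infty$.

Under 2.4(b), in every late round the unit ball about $\psi_n$ lies inside the ball from which $U$ is drawn. The event $\|U-\psi_n\|\le1$ makes the round well placed, and it then has conditional probability $j^32^{-j}$. For large $j$, stage $j$ contains at least $2^j/(2j^3)$ search rounds. The conditional probabilities therefore have an infinite sum, and the assertion follows from Lévy's conditional form of the Borel–Cantelli lemma.

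Now $X_{n'}$ is a centre of the next round. By (4.15), every sufficiently late well placed round is followed by another. Hence all late rounds are well placed, and $X_n-\theta_n\to0$ along the starting times of rounds. Within a round, (2.3) and (3.4) give

$$\|X_t-\theta_t\|\le\Lambda(\|X_n-\theta_n\|+\Delta_n).$$

The right side tends to zero, and the theorem is proved. ∎

We next express the result in terms of the drift and compare it with [15].

**Corollary 4.2. :** Assume 2.2, (2.1) and 2.5. Then $X_n-\theta_n\to0$ almost surely in each of the following cases, the conditions on $v_n$ holding almost surely.

i) $\sum\|v_n\|<\infty$.

ii) $\|v_n\|=O(n^{-\alpha})$ for some $\alpha>1-1/k$.

iii) $\|v_n\|=O((\log n)^{-10})$, $M$ is coercive, and $x\mapsto g_n(x)-x$ has Lipschitz constant $O(1/n)$.

Moreover, the hypotheses of [15] on $M$ and $g_n$, as listed in Section 1, imply 2.2, (2.1) and the coercivity of $M$.

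**Proof :** Condition (2.2) is clear in all three cases. By (2.3),

$$\|\psi_n\|\le\Lambda\Big(\|\theta_1\|+\sum_{t<n}\|v_t\|\Big).$$

This gives 2.4(b) in cases i) and ii). In case iii) it gives $\|\psi_n\|=O(n(\log n)^{-10})$. Then 2.4(a) follows from

$$\psi_{n+1}-\psi_n=(g_n(\theta_n)-\theta_n)-(g_n(p_n)-p_n)+v_n.$$

Now assume the hypotheses of [15]. As $D$ is bounded, $M$ is Lipschitz. Put $F=\|M\|^2$. Its gradient is Lipschitz, so the flow $\dot x=-\nabla F(x)$ exists for all time and depends continuously on its starting point. By (1.2), $\|\nabla F\|$ has a positive lower bound wherever $F$ lies in a given compact subinterval of $(0,\infty)$. Hence $F$ decreases to $0$ along every trajectory.

Let $c_0=\min_{\|x\|=1}F(x)>0$. Every trajectory enters, and then stays in, exactly one of the open sets

$$\{F<c_0,\ \|x\|<1\},\qquad\{F<c_0,\ \|x\|>1\}.$$

The two corresponding sets of starting points are open and partition $R^k$. The first contains $0$, so the second is empty. Thus $\{F<c_0\}$ lies in the unit ball.

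Let $c>c_0$. A trajectory starting in $\{F\le c\}$ reaches $\{F\le c_0/2\}$ after an arc length of at most $c/\inf\{\|\nabla F\|:c_0/2\le F\le c\}$. Hence $\{F\le c\}$ is bounded. This proves coercivity, and with it 2.2(ii).

Since $D(0)$ is nonsingular, it follows that $\|M(w)\|\ge c'\min(\|w\|,1)$ for some $c'>0$. Put $K=\prod_n\max(\gamma_n,1)^{1/2}<\infty$. By (1.3),

$$c'\min\big(\|G_{s,t}(x)-G_{s,t}(y)\|,1\big)\le KL\|x-y\|.$$

This is (2.1) with $\Lambda=KL/c'$ when $\|x-y\|<1/\Lambda$. Subdividing the segment from $x$ to $y$ gives the general case. ∎

Case i) thus covers the setting of Sorour's theorem, and cases ii) and iii) go beyond it. The last result shows limits that apply to every procedure. Its third part is a standard two-point testing argument, included for comparison.

**Theorem 4.3. :** Let every $g_n$ be the identity. Consider any procedure, possibly randomized and possibly knowing $M$, which takes at most $q$ observations at each time.

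i) Let $k\ge2$ and $1/k<\beta<1$. There is a bounded $M$ satisfying 2.2, not depending on the procedure, with the following property. Even without noise, some nonrandom path with $\|v_n\|\le n^{\beta-1}$ has
$$P(\|X_n-\theta_n\|\ge1\text{ for all }n)\ge\tfrac12.$$

ii) If $k\ge3$ and $1/(k-1)<\beta<1$, the function in i) can be taken smooth, with bounded derivatives and with $D(0)=I$.

iii) Let $M(x)=x$, and let the errors be independent standard normal vectors. For every $c>0$ there is a bounded nonrandom path, with $\|v_n\|\le c/\log n$ for $n\ge2$, such that $P(X_n-\theta_n\to0)=0$.

**Proof :** Let $e_1,\dots,e_k$ be the coordinate vectors.

i) Take $M(x)=\min(\|x\|,1)e_1$ and $\theta_n=(R+n^\beta)U$, where $U$ is uniform in the unit ball. Then $\|v_n\|\le n^{\beta-1}$.

Run the procedure with every observation replaced by $e_1$. At time $n$ this run produces at most $q+1$ points, counting the estimate, and they are independent of $U$. Each is within distance $1$ of $\theta_n$ with probability at most $(R+n^\beta)^{-k}$. Since $k\beta>1$, we can choose $R$ so that

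$$(q+1)\sum_n(R+n^\beta)^{-k}\le\tfrac12.$$

With probability at least $1/2$, none of these points is within distance $1$ of the current root. On that event the true run coincides with the artificial one, by induction on the observations. Fubini's theorem supplies a fixed value of $U$.

ii) Write $x=(x',x^k)$. Choose a smooth $\chi:R^{k-1}\to[0,1]$ equal to $1$ for $\|x'\|\le1/2$ and to $0$ for $\|x'\|\ge1$. Put

$$M(x)=\chi(x')\,(x',\arctan x^k)+(1-\chi(x'))\,e_k.$$

This function and its derivatives are bounded. For $\|x'\|\le1/2$ it equals $(x',\arctan x^k)$. For $\|x'\|>1/2$, either $\chi\ge1/4$ and the first $k-1$ coordinates of $M$ have norm at least $1/8$, or $\chi<1/4$ and the last coordinate exceeds $1/3$. Hence 2.2 holds and $D(0)=I$.

Outside the cylinder $\|x'\|<1$ we have $M=e_k$. A fixed point lies in the translate of this cylinder by $\theta_n$ with probability at most $C(R+n^\beta)^{-(k-1)}$. The argument of i) now applies.

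iii) Fix $0<a\le c$ with $a^2q\le1/2$. For each $j\ge3$, place $\lfloor2^j/(2j)\rfloor$ consecutive intervals $[s,s+2j]$ in $[2^j,2^{j+1}]$. On each of them put

$$\theta_{s+i}=\pm a\,(1-|i-j|/j)\,e_1,\qquad0\le i\le2j,$$

with independent fair signs. Put $\theta_n=0$ elsewhere. Then $\|v_n\|\le c/\log n$.

Up to time $s+j$, at most $qj$ observations involve the sign of the current interval. For each of them $Y-x$ is normal, with identity covariance and a mean of norm at most $a$. Let $\Phi$ be the standard normal distribution function. Given the earlier signs and observations, any guess of the current sign at time $s+j$ is wrong with probability at least $\Phi(-a\sqrt{qj})$. This exceeds $2^{-j/2}$ for large $j$.

Use the sign of the first coordinate of $X_{s+j}$ as the guess. A wrong guess implies $\|X_{s+j}-\theta_{s+j}\|\ge a$. The conditional probabilities have an infinite sum, so this happens infinitely often almost surely. Fubini's theorem supplies a fixed sequence of signs. ∎

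Thus, for $k\ge2$, coercivity cannot be omitted from 2.4(a), and the bound $1/k$ in 2.4(b) cannot be increased. The critical power of the logarithm in 2.4(a) lies between $1$ and $10$ in every dimension, and we have not determined it. We also leave open the boundary case $\beta=1/k$, and whether the condition on $g_n(x)-x$ in Corollary 4.2(iii) can be removed.
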